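# An exact Condorcet-type criterion for losing comparisons in the linear ordering problem with ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear ordering problem with ties (LOPT), each pair of candidates has three weights, one for each way of comparing the pair. Call a comparison *losing* if its weight is not the largest of the three. Kawashima and Sukegawa gave two sufficient conditions, the non-strict strong Condorcet criterion (NSCC) and a tie property, under which a losing comparison occurs in no optimal solution. Both conditions depend only on which comparisons are losing. We determine the strongest criterion of this kind. A losing tie occurs in an optimal solution, for some weights with the given losing comparisons, if and only if its candidates are strongly connected in a certain directed graph. For a losing strict comparison, the exact condition is the existence of two disjoint paths of a prescribed form. The criterion implies both earlier conditions and is strictly stronger. We also obtain the exact criterion for losing comparisons under the Kemeny rule with ties. Finally, we classify the complexity of testing the LOPT condition according to the types of pairs allowed in the input.

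## 1. Introduction

The Kemeny rule [11] returns a ranking whose total distance from the voters' rankings is minimum. Such a ranking is hard to compute, so it is useful to know what the outcomes of the pairwise contests already reveal about it. Condorcet-type criteria give partial answers. The aim of this paper is to determine exactly which losing comparisons these outcomes rule out when rankings may contain ties.

### 1.1. Background

For strict rankings, Truchon [20] proved the extended Condorcet criterion. Ando, Sukegawa and Takagi [2] refined it to the strong Condorcet criterion, valid for arbitrary pairwise weights. Yoo and Escobedo [21] obtained a version of Truchon's criterion for the Kemeny problem with ties (KPT).

Kawashima and Sukegawa [10] then studied the LOPT, which allows both ties and arbitrary weights. Their NSCC strengthens the result of [21]. It fixes the order of adjacent candidates in different strongly connected components of an extended majority graph. Their tie property applies to components in which a tie is a best comparison for every pair. Neither result says anything about pairs inside the other components.

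### 1.2. Our contributions

We call a comparison *attainable* if it occurs in an optimal solution of some instance with the same losing comparisons as the given one. A criterion that sees only which comparisons are losing can exclude a comparison precisely when it is not attainable.

1. We characterize the attainable losing comparisons of every LOPT instance (Theorem 1). This implies the NSCC and the tie property. It can exclude quadratically many comparisons in instances where those results exclude none.

2. We give the corresponding characterization when the weights must come from voters' rankings under the Kemeny–Snell distance (Theorem 2). It can exclude further comparisons.

3. We prove a complexity dichotomy for testing the condition of Theorem 1 (Theorem 3). The conditions of Theorems 1 and 2 are NP-complete to test in general. Both are polynomial-time decidable if, for example, no pair has three equal weights.

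The theorems concern losing comparisons. When a pair has several best comparisons, we do not decide which of those are attainable.

### 1.3. Organization

Section 2 fixes notation and recalls the results of [10]. Section 3 presents the theorems, two corollaries and examples. Section 4 develops the graph tools used in the proofs in Section 5. Section 6 reviews related work, and Section 7 concludes.

## 2. Preliminaries

Paths have distinct vertices and may consist of a single vertex. In a directed graph, paths are directed, and a *component* is a strongly connected component. *Disjoint* means vertex-disjoint.

### 2.1. The linear ordering problem with ties

Let $V$ be a set of $n$ candidates and $\mathcal U$ the set of its two-element subsets. A *ranking* is a surjection $\pi:V\to\{1,\dots,p\}$ for some $p$. The three *comparisons* on a pair $\{u,v\}$ are $u\succ v$, $v\succ u$ and $u\sim v$. The ranking $\pi$ *uses* $u\succ v$ if $\pi(u)<\pi(v)$, and it uses $u\sim v$ if $\pi(u)=\pi(v)$.

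An instance $W$ assigns a real weight $w(\alpha)$ to each comparison $\alpha$. The LOPT asks for a ranking that maximizes the total weight of the comparisons it uses.

The *regret* $r(\alpha)$ is the largest weight on the pair of $\alpha$ minus $w(\alpha)$. The comparison $\alpha$ is *winning* if $r(\alpha)=0$ and *losing* otherwise. We write $r(S)=\sum_{\alpha\in S}r(\alpha)$, and $L(\pi)$ for the set of losing comparisons used by $\pi$. A ranking is optimal exactly when it minimizes $r(L(\pi))$.

**Definition 1 (Attainable comparison).** Two instances on $V$ are *similar* if they have the same losing comparisons. A comparison is *attainable* for $W$ if it is used by an optimal solution of some instance similar to $W$.

Any assignment of positive regrets to the losing comparisons of $W$ defines a similar instance, by taking $w=-r$. In particular, the unique winning comparison of a pair is always attainable, since the other two can be given very large regrets.

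### 2.2. The Kemeny rule with ties

Consider a finite profile of rankings. Suppose that $p_{xy}$ voters use $x\succ y$ and $t_{xy}$ voters use $x\sim y$. Minimizing the total Kemeny–Snell distance to the profile is equivalent to the LOPT with
$$w(x\succ y)=p_{xy}-p_{yx},\qquad w(x\sim y)=t_{xy};$$
see [10, Section 2.3]. We call these *KPT instances*. For a KPT instance $W$, a comparison is *Kemeny-attainable* if it is used by an optimal solution of some KPT instance similar to $W$. The number of voters is unrestricted.

**Observation 1.** The regrets of a KPT instance satisfy
$$2r(x\sim y)\le r(x\succ y)+r(y\succ x)\quad\text{for all }\{x,y\}\in\mathcal U.\tag{1}$$
Conversely, if an instance has integer regrets $r$ satisfying (1), then some KPT instance with $O(n^2\max r)$ voters has regrets $4r$.

The proof, a variant of McGarvey's construction [12], is in Appendix A.

### 2.3. Majority graphs and known criteria

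**Definition 2 (Constraint graph).** For an instance $W$, define $D=(V,A)$ and $N\subseteq\mathcal U$ by
$$A=\{(x,y): y\succ x\text{ is losing}\},\qquad N=\{\{x,y\}: x\sim y\text{ is losing}\}.$$
A ranking $\pi$ *respects* an arc $(x,y)$ if $\pi(x)\le\pi(y)$, that is, if it does not use $y\succ x$.

Similar instances have the same $D$ and $N$. Up to exchanging $x$ and $y$, each pair has one of five types. The last column below defines the extended majority graph $H_W$ of [10].

| Type | Winning comparisons | Arcs of $D$ | In $N$ | Arcs of $H_W$ |
|---|---|---|---|---|
| strict | $x\succ y$ | $(x,y)$ | yes | $(x,y)$ |
| tied | $x\sim y$ | both | no | both |
| weak | $x\succ y$, $x\sim y$ | $(x,y)$ | no | both |
| split | $x\succ y$, $y\succ x$ | none | yes | both |
| void | all three | none | no | none |

The arc of a strict pair is a *strict arc*. A component of $H_W$ is *tie-dominant* if it contains no pair of $N$.

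**Proposition 1 (Kawashima and Sukegawa [10]).**

1. (NSCC) If a strict arc $(u,v)$ joins different components of $H_W$, then every optimal solution uses $u\succ v$.
2. (Tie property) If a tied pair $\{u,v\}$ lies in a tie-dominant component, then every optimal solution uses $u\sim v$.

They also show that some optimal solution ties every tie-dominant component. This follows from the second statement by slightly raising the tie weights of the weak pairs.

## 3. Main results

Our criteria use the following configuration.

**Definition 3 (Witness).** Let $u\ne v$. A *$(u,v)$-witness* is a pair $(P,Q)$ of disjoint paths, both in the same component of $D$, such that $P$ runs from $u$ to a vertex $x$, $Q$ runs from a vertex $y$ to $v$, and $\{x,y\}\in N$. We call $(x,y)$ its *link*. The witness is *forward* if its link is a strict arc.

**Theorem 1 (Exact criterion for the LOPT).** Let $W$ be any LOPT instance.

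1. A losing comparison $u\sim v$ is attainable if and only if $u$ and $v$ lie in the same component of $D$.
2. A losing comparison $u\succ v$ is attainable if and only if a $(u,v)$-witness exists.

In particular, if the relevant condition fails, no optimal solution of $W$ uses the comparison. If it holds, there is a similar instance in which every optimal solution uses the comparison.

Theorem 1 implies Proposition 1 because $D$ is a subgraph of $H_W$. A strict arc between components of $H_W$ also joins different components of $D$, so both losing comparisons on its pair are excluded. A component of $D$ inside a tie-dominant component contains no pair of $N$, and hence no witness.

**Theorem 2 (Exact criterion for the KPT).** Let $W$ be any KPT instance.

1. A losing comparison $u\sim v$ is Kemeny-attainable if and only if $u$ and $v$ lie in the same component of $D$.
2. A losing comparison $u\succ v$ is Kemeny-attainable if and only if some path from $u$ to $v$ in $D$ contains a strict arc.

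In the second statement $(v,u)\in A$, so such a path lies in one component. The condition therefore says that a forward $(u,v)$-witness exists.

**Theorem 3 (Complexity).**

1. Fix a set $\Gamma$ of pair types, and consider LOPT instances whose pairs all have types in $\Gamma$. Deciding whether a given losing comparison is attainable is NP-complete if $\Gamma$ contains weak, void, and at least one of strict and split. For every other $\Gamma$, it can be decided in polynomial time.
2. For KPT instances, deciding whether a given losing comparison is Kemeny-attainable is NP-complete. It can be decided in polynomial time if there are no weak pairs or no void pairs. This covers profiles of strict rankings and profiles with an odd number of voters.

Theorem 1 yields an exact tie property for blocks. Let $C$ be a component of $D$ with at least two vertices. A *block* of $C$ is a maximal connected subgraph $B$ of the underlying undirected graph of $D[C]$ that has no cut vertex of its own. Deleting the edges of $B$ from that graph leaves connected pieces, which we call *branches*. Each branch contains exactly one vertex of $B$.

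**Corollary 1 (Tie property for blocks).** All candidates of $B$ are tied in every optimal solution of every instance similar to $W$ if and only if every pair of $N$ contained in $C$ lies within a single branch.

The proof of Theorem 1 also gives a sufficient condition that uses the sizes of the regrets.

**Corollary 2 (Margins).** Let $\alpha$ be a losing comparison, and let $S$ be a set of other losing comparisons with $r(S)<r(\alpha)$. Delete the arcs and pairs corresponding to $S$ from $D$ and $N$. If $\alpha$ then fails the condition of Theorem 1, no optimal solution of $W$ uses $\alpha$.

In particular, give each arc $(x,y)$ the capacity $r(y\succ x)$. If both $r(u\sim v)$ and $r(v\succ u)$ exceed the maximum flow value from $v$ to $u$ in $D$, then every optimal solution uses $u\succ v$.

**Example 1.** In each instance below, $H_W$ is strongly connected and not tie-dominant. Proposition 1 therefore gives no conclusion.

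(a) Take weak arcs $(a,b),(b,c)$ and the strict arc $(a,c)$. Then $D$ is acyclic, so every optimal solution uses $a\succ c$.

(b) Take strict arcs $(a,b),(b,c),(c,a)$, the tied pair $\{a,d\}$, and void pairs $\{b,d\},\{c,d\}$. By Corollary 1, every optimal solution uses $a\sim d$.

(c) Take strict arcs $(a,b),(b,c)$ and the tied pair $\{a,c\}$. The arc $(c,a)$ is the only arc leaving $c$ and the only arc entering $a$. A $(c,a)$-witness would thus have link $(c,a)$, but $\{a,c\}\notin N$. Hence no optimal solution uses $c\succ a$.

(d) On $z_1,\dots,z_n$ with $n\ge4$, take the arcs $(z_i,z_{i+1})$ and the arcs $(z_j,z_i)$ for $j\ge i+2$. Let $(z_{n-1},z_n)$ be strict and all other arcs weak. Then $D$ is itself a strongly connected tournament. For $i+2\le j\le n-1$, every path from $z_i$ to $\{z_{n-1},z_n\}$ contains $z_j$, so there is no $(z_i,z_j)$-witness. All $\binom{n-2}{2}$ of these comparisons $z_i\succ z_j$ are excluded.

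(e) Take tied pairs $\{a,b\},\{b,c\}$ and the strict arc $(a,c)$. The comparison $c\succ a$ is attainable. For a KPT instance, however, Theorem 2 excludes $b\succ a$ and $c\succ b$. Thus every optimal solution satisfies $\pi(a)\le\pi(b)\le\pi(c)$.

## 4. Graph formulation

Avoiding a losing comparison means either respecting an arc of $D$ or separating a pair of $N$. We use this description first to construct rankings and then to construct weights.

### 4.1. From arc sets to rankings

For $F\subseteq A$, let $\sigma_F$ be a ranking whose classes are the components of $(V,F)$ in a topological order. It respects every arc of $F$. It ties two candidates exactly when they are strongly connected in $(V,F)$. This construction is standard; see [6] and the appendix of [10].

**Lemma 1.** Let $\pi$ be a ranking, and let $F$ be the set of arcs of $D$ that it respects.

1. We have $L(\sigma_F)\subseteq L(\pi)$.
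2. Suppose that $\pi$ uses the losing comparison $u\succ v$, and put $\sigma=\sigma_{F\cup\{(v,u)\}}$. Then $\sigma$ does not use $u\succ v$. Every member of $L(\sigma)\setminus L(\pi)$ is a tie $x\sim y$, where $\pi(x)<\pi(y)$ and $(x,y)$ is the link of a $(u,v)$-witness.

*Proof.* Both $\sigma_F$ and $\sigma$ respect $F$. Hence any losing strict comparison they use is also used by $\pi$.

The value of $\pi$ does not decrease along arcs of $F$, so it is constant on each component of $(V,F)$. Every tie of $\sigma_F$ is therefore a tie of $\pi$. This proves the first statement.

The ranking $\sigma$ respects $(v,u)$, so it does not use $u\succ v$. Let $x\sim y$ belong to $L(\sigma)\setminus L(\pi)$, with names chosen so that $\pi(x)<\pi(y)$. There is a path from $y$ to $x$ inside one component of $(V,F\cup\{(v,u)\})$, and thus inside one component of $D$. Since $\pi(y)>\pi(x)$, this path uses $(v,u)$. Deleting that arc leaves disjoint paths from $y$ to $v$ and from $u$ to $x$. As $\{x,y\}\in N$, they form a witness with link $(x,y)$. ∎

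### 4.2. From arc sets to instances

An arc *enters* a set $X$ if its head is in $X$ and its tail is not.

**Lemma 2.**

1. There is an instance similar to $W$ whose optimal solutions all respect every arc of $D$. If $W$ has no split pairs, it can be chosen to be a KPT instance.
2. Let $F\subseteq A$, $X\subseteq V$ and $\{x,y\}\in N$. Suppose that $x\in X$, $y\notin X$, and no arc of $F$ enters $X$. Then there is an instance similar to $W$ whose optimal solutions all respect $F$ and do not tie $x$ and $y$. If $W$ has no split pairs and $(x,y)\in F$, it can be chosen to be a KPT instance.

*Proof.* Put $M=2|\mathcal U|+1$. Start with regret $2$ for each losing strict comparison and regret $1$ for each losing tie.

For the first statement, raise the regret of every losing strict comparison to $2M$. The ranking that ties all candidates has total regret less than $M$. Hence no optimal solution uses a comparison whose regret was raised.

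For the second statement, instead raise $r(b\succ a)$ to $2M$ for each $(a,b)\in F$, and raise $r(x\sim y)$ to $M$. The two-class ranking that places $X$ above $V\setminus X$ uses none of these comparisons, so its total regret is less than $M$. Again, no optimal solution uses any of them.

Inequality (1) is automatic for pairs outside $N$. Under the additional assumptions, each pair of $N$ is strict, and its losing strict comparison has at least twice the regret of its tie. Observation 1 then supplies a KPT instance with the same losing comparisons and the same optimal solutions. ∎

## 5. Proofs of the main results

### 5.1. Proof of Theorem 1

The two directions rest on the following claims.

**Claim 1.** Suppose that a losing comparison $\alpha$ fails the condition of Theorem 1. For every ranking $\pi$ that uses $\alpha$, there is a ranking $\sigma$ with $L(\sigma)\subseteq L(\pi)\setminus\{\alpha\}$.

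*Proof.* If $\alpha$ is $u\sim v$, take the ranking $\sigma_F$ of Lemma 1(1). It does not tie $u$ and $v$, since they lie in different components of $D$. If $\alpha$ is $u\succ v$, take the ranking $\sigma$ of Lemma 1(2). There is no witness, so $L(\sigma)\setminus L(\pi)$ is empty. ∎

**Claim 2.** Let $(P,Q)$ be a $(u,v)$-witness with link $(x,y)$. There are $F\subseteq A$ and $X\subseteq V$ such that

- $x\in X$, $y\notin X$, and no arc of $F$ enters $X$;
- in $(V,F)$, both $x$ and $y$ are reachable from $u$, and both reach $v$.

*Proof.* The witness lies in one component. Hence there is a path $R_1$ from $x$ to $V(Q)$ that meets $V(Q)$ only in its last vertex. Put
$$X=\bigl(V(P)\cup V(R_1)\bigr)\setminus V(Q).$$
Then $x\in X$ and $y\notin X$. There is also a path $R_2$ from $X$ to $y$ that meets $X$ only in its first vertex. Let $F$ consist of the arcs of $P$, $Q$, $R_1$ and $R_2$.

The arcs of $P$ and $R_1$ have their tails in $X$. The arcs of $Q$ and $R_2$ have their heads outside $X$. Thus no arc of $F$ enters $X$.

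The vertex $u$ reaches all of $X$ through $P$ and $R_1$, and so it reaches $y$ through $R_2$. The vertex $y$ reaches $v$ through $Q$, and $x$ reaches $v$ through $R_1$ and $Q$. ∎

In Claim 1, $\sigma$ has smaller total regret than $\pi$ in every instance similar to $W$. The conditions of Theorem 1 are therefore necessary.

Conversely, suppose that $u$ and $v$ lie in the same component. A ranking that respects every arc of $D$ ties them. Lemma 2(1) thus gives a similar instance in which every optimal solution uses $u\sim v$.

Finally, suppose that a $(u,v)$-witness exists. Apply Lemma 2(2) to the sets from Claim 2. Every optimal solution $\pi$ of the resulting instance satisfies
$$\pi(u)\le\min\{\pi(x),\pi(y)\}<\max\{\pi(x),\pi(y)\}\le\pi(v),\tag{2}$$
and hence uses $u\succ v$. ∎

### 5.2. Proof of Theorem 2

By (1), a KPT instance has no split pairs, and every strict arc $(y,x)$ satisfies
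$$r(x\succ y)\ge 2r(x\sim y)>r(x\sim y).\tag{3}$$
The first statement follows from Theorem 1 and Lemma 2(1).

Suppose that a forward witness with link $(x,y)$ exists. Take $F$ and $X$ from Claim 2, and add $(x,y)$ to $F$. This arc does not enter $X$. Lemma 2(2) gives a similar KPT instance whose optimal solutions satisfy (2).

Now suppose that no forward witness exists. Consider any similar KPT instance and any ranking $\pi$ that uses $u\succ v$. Let $\sigma$ be as in Lemma 1(2). We compare the regrets on a pair where $\sigma$ and $\pi$ differ.

*Case 1: $\sigma$ uses a winning comparison.* The regret does not increase. It strictly decreases if the pair is $\{u,v\}$.

*Case 2: $\sigma$ uses a losing comparison.* By Lemma 1(2), it is a tie $x\sim y$, where $\pi$ uses $x\succ y$ and $(x,y)$ is the link of a witness. The pair is strict and the witness is not forward, so the strict arc is $(y,x)$. By (3), the regret strictly decreases.

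The two rankings differ on $\{u,v\}$. Hence $\pi$ is not optimal. ∎

### 5.3. Proofs of the corollaries

*Proof of Corollary 1.* A path in $D[C]$ with both ends in $B$ stays in $B$, and one with both ends in a branch stays in that branch. Hence $B$ and each branch induce strongly connected subgraphs of $D$.

Suppose that every pair of $N$ in $C$ lies within a branch, and let $(v,u)$ be an arc inside $B$. The link of a $(u,v)$-witness would lie in one branch. Both paths would then contain the vertex that this branch shares with $B$, which is impossible. By Theorem 1, every optimal solution of every similar instance respects all arcs inside $B$. It therefore ties $B$.

Conversely, let $\{x,y\}\in N$ have its ends in different branches $X\ni x$ and $Y\ni y$. Apply Lemma 2(2), taking for $F$ the arcs of $D[X]$ and $D[Y]$. Every optimal solution of the resulting instance is constant on $X$ and on $Y$, with different values. Both branches meet $B$, so $B$ is not tied. ∎

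*Proof of Corollary 2.* Let $\pi$ use $\alpha$. Apply Claim 1 to the instance obtained by setting the regrets of $S$ to zero. In terms of the original instance, it gives $L(\sigma)\subseteq(L(\pi)\setminus\{\alpha\})\cup S$. Hence
$$r(L(\sigma))\le r(L(\pi))-r(\alpha)+r(S)<r(L(\pi)).$$

For the last assertion, let $S$ correspond to the arcs of a minimum cut from $v$ to $u$. Then $r(S)$ is the maximum flow value, and $S$ contains neither $u\sim v$ nor $v\succ u$. After the deletion, $u$ and $v$ lie in different components, so both comparisons are excluded. ∎

### 5.4. Proof of Theorem 3

The *two disjoint paths problem* asks, given vertices $s_1,t_1,s_2,t_2$, for disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. We use three known facts:

- it is NP-complete in directed graphs, with four distinct terminals [9];
- it is solvable in polynomial time in undirected graphs [17, 18];
- it is solvable in polynomial time in semicomplete directed graphs, in which every pair is joined by at least one arc [5].

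A losing tie can be tested by computing the components of $D$. For a losing comparison $u\succ v$, we must decide whether a witness exists, or a forward witness in the Kemeny case. Both problems belong to NP. If there are no strict or split pairs, then $N$ is empty and no witness exists.

It remains to prove hardness and to treat instances without weak pairs or without void pairs. In the two algorithms, we answer no if $u$ and $v$ lie in different components. Otherwise we discard the other components and assume that $D$ is strongly connected.

#### Hardness

Take a directed graph with distinct terminals $u,x,y,v$, in which disjoint paths from $u$ to $x$ and from $y$ to $v$ are sought. Delete the arcs entering $y$, and subdivide every remaining arc. This does not change the answer. Add the arc $(v,u)$, and declare all arcs weak.

If strict pairs are allowed, add the strict arc $(x,y)$. Otherwise make $\{x,y\}$ split, and add a new vertex $m$ with weak arcs $(x,m)$ and $(m,y)$. All remaining pairs are void. Then $u\succ v$ is losing, and $\{x,y\}$ is the only pair of $N$.

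If the required paths exist, they form a cycle together with the added arcs. They therefore lie in one component and form a witness.

Conversely, no witness has link $(y,x)$, because every path from $u$ to $y$ passes through $x$. In a witness with link $(x,y)$, one path contains $u,x$ and the other contains $y,v$. Neither can use an added arc, so they solve the original problem.

When $(x,y)$ is strict, every witness in this construction is forward. Assign regret $2$ to the losing strict comparisons and regret $1$ to $x\sim y$. Observation 1 gives a profile with $O(n^2)$ voters. This proves hardness for the KPT as well.

#### Instances without weak pairs

Put $\beta=1$ when seeking a witness and $\beta=0$ when seeking a forward witness. A *route* is a sequence of distinct vertices in which each step is an arc of $D$ or a pair of $N$, and at most $\beta$ steps are not arcs of $D$.

Let $T$ be the undirected graph of tied pairs. A *$T$-step* is a step along an edge of $T$. Since there are no weak pairs, every other step of a route is a pair of $N$. Call a route *proper* if it runs from $u$ to $v$ and has a step that is not a $T$-step.

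The desired witness exists exactly when a proper route exists. A witness joined along its link is a proper route. Conversely, cut a proper route at its non-arc step if it has one, and otherwise at any step that is not a $T$-step.

Let $K$ be the vertex set of the connected component of $T$ containing $u$. If $v\notin K$, every path of $D$ from $u$ to $v$ is a proper route. Assume now that $v\in K$. An *ear* is a route between distinct vertices of $K$ that has no inner vertex in $K$ and is not a single $T$-step. The first step of an ear is never a $T$-step.

**Claim 3.** A proper route exists if and only if, for some $a,b\in K$, there are an ear from $a$ to $b$ and disjoint paths in $T[K]$ from $u$ to $a$ and from $b$ to $v$.

*Proof.* The two paths and the ear concatenate to a proper route.

For the converse, note that every route from $u$ to $v$ splits, at its vertices in $K$, into $T$-steps and ears. It is proper exactly when it has an ear. Choose a proper route $R$ with the fewest ears. Let its first ear run from $a$ to $b$, and let $R_0$ be its part from $u$ to $a$. This part is a path of $T[K]$. Let $Z$ be the connected component of $T[K]-V(R_0)$ containing $b$. If $v\in Z$, we are done.

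Suppose that $v\notin Z$. Let $z$ be the last vertex of $R$ in $Z$, and let $R_1$ be the part of $R$ from $z$ to $v$. The successor of $z$ lies outside $Z\cup V(R_0)$, so the first step of $R_1$ is not a $T$-step. Thus $R_1$ has at least one ear, and it has fewer ears than $R$.

Since $T[K]$ is connected, $Z$ has a neighbour on $R_0$. Hence $T[Z\cup V(R_0)]$ contains a path from $u$ to $z$. This path meets $R_1$ only in $z$. Appending $R_1$ gives a proper route with fewer ears than $R$, a contradiction. ∎

Fix $a$ and $b$. To test for an ear, delete $K\setminus\{a,b\}$, and delete the two arcs between $a$ and $b$ if that pair is tied. Then search for a walk from $a$ to $b$ along arcs and pairs of $N$, with at most $\beta$ non-arc steps. Any such walk can be shortened to an ear. The paths in $T[K]$ are found by [17, 18]. Trying all $a,b$ gives a polynomial-time algorithm.

#### Instances without void pairs

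A KPT instance without void pairs has a semicomplete graph $D$. For each strict arc $(x,y)$, we use [5] to test for disjoint paths from $u$ to $x$ and from $y$ to $v$. This settles the Kemeny case.

For the LOPT, split pairs may leave $D$ far from semicomplete. We adapt the rerouting argument of Chudnovsky, Scott and Seymour [8].

Number the vertices $1,\dots,n$. Define the *cost* of a pair of disjoint paths by
$$\varphi(P,Q)=\sum_{z\in V(P)}(3^{n+1}+3^z)+\sum_{z\in V(Q)}(3^{n+1}+2\cdot3^z).$$
The cost determines both vertex sets, and a pair with fewer vertices has smaller cost.

Suppose that a witness exists, and choose one of minimum cost. Write it as $P=(p_0,\dots,p_k)$ and $Q=(q_0,\dots,q_l)$, with $x=p_k$ and $y=q_0$. Let $P[i,i']$ denote $(p_i,\dots,p_{i'})$, and similarly for $Q$. Minimality has the following consequences.

**(M1)** There is no arc $(p_i,p_{i'})$ with $i'\ge i+2$, and likewise for $Q$.

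**(M2)** If $(i,j)\ne(k,0)$, then $p_i$ and $q_j$ are joined by an arc in at least one direction. Otherwise their pair is split, and $(P[0,i],Q[j,l])$ is a smaller witness.

**(M3)** If $x$ has an arc to some $q_j$, then $(p_{i'},p_i)\in A$ whenever $i'\ge i+2$. Otherwise the pair is split by (M1). The path $P[0,i]$ and the concatenation $P[i',k]\,Q[j,l]$ then form a smaller witness.

**(M4)** If some $p_i$ has an arc to $y$, then $(q_{j'},q_j)\in A$ whenever $j'\ge j+2$. Otherwise $P[0,i]\,Q[0,j]$ and $Q[j',l]$ form a smaller witness.

For $R\subseteq V$, let $\operatorname{In}(R)$ be the set of vertices with an arc to a vertex of $R$. Let $\operatorname{Out}(R)$ be the set of vertices with an arc from a vertex of $R$. Let $\mathcal F$ consist of all sets that differ in at most eight vertices from $\operatorname{In}(R)$, $\operatorname{Out}(R)$, or the complement of one of them, for some $R$ with $|R|\le4$. This family has $O(n^{12})$ members and can be listed in polynomial time.

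A position $(i,j)$ is *separable* if there are $X,Y\in\mathcal F$ such that

- $X$ contains $P[0,i]$ and avoids $Q[j+1,l]$;
- $Y$ contains $Q[0,j]$ and avoids $P[i+1,k]$.

**Claim 4.** There is a sequence of separable positions from $(0,0)$ to $(k,l)$ in which each step increases one coordinate by one.

*Proof.* *Case 1: $x$ has no arc to $Q[1,l]$.* By (M2), $\operatorname{In}(\{x\})$ contains $Q[1,l]$. By (M1), it contains at most one vertex of $P$. Remove that vertex and add $y$ to obtain $Y$, and put $X=V\setminus Y$. These sets show that every position is separable.

*Case 2: $P[0,k-1]$ has no arc to $y$.* By (M2), $\operatorname{Out}(\{y\})$ contains $P[0,k-1]$. By (M1), it contains at most one vertex of $Q$. Remove that vertex and add $x$ to obtain $X$, and put $Y=V\setminus X$. Again every position is separable.

*Case 3: neither of the above holds.* Now (M3) and (M4) both apply. Let $\mu(i,j)$ be the largest $m$ for which there are arcs $(p_{a_s},q_{b_s})$ with
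$$a_1<\dots<a_m\le i,\qquad j<b_1<\dots<b_m.$$
Let $\nu(i,j)$ be the largest $m$ for which there are arcs $(q_{c_s},p_{d_s})$ with
$$c_1<\dots<c_m\le j,\qquad i<d_1<\dots<d_m.$$

We first show that $\mu(i,j)$ and $\nu(i,j)$ cannot both be at least three. If they are, then $b_1\ge c_2+2$ and $d_1\ge a_2+2$. By (M3) and (M4),
$$P[0,a_1]\;q_{b_1}\,q_{c_2}\;P[d_2,k]\qquad\text{and}\qquad Q[0,c_1]\;p_{d_1}\,p_{a_2}\;Q[b_2,l]$$
are paths. They are disjoint because $a_1<a_2<d_1<d_2$ and $c_1<c_2<b_1<b_2$. They form a witness that uses only vertices of $P$ and $Q$ and omits $p_{a_3}$, contrary to minimality.

We next move from $(0,0)$ to $(k,l)$ while keeping $\mu,\nu\le3$. Initially both are at most one. Increasing $i$ raises $\mu$ by at most one and does not raise $\nu$, and the symmetric statement holds for $j$. While $i<k$ and $j<l$, increase $i$ if $\mu\le2$. Otherwise $\nu\le2$, and we increase $j$. Once $j=l$, we have $\mu=0$ and can increase $i$ freely. Once $i=k$, we have $\nu=0$ and can increase $j$ freely.

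It remains to show that each position visited is separable. If $i\le3$, take $X=V(P[0,i])$, which belongs to $\mathcal F$ by the choice $R=\emptyset$. Otherwise let $R=\{p_{i-3},\dots,p_i\}$. By (M1), $V\setminus\operatorname{In}(R)$ contains all but at most five vertices of $P[0,i]$. By (M2), any vertex of $Q[j+1,l]$ in this set receives an arc from all four vertices of $R$. Since $\mu\le3$, there are at most three such vertices. Adding at most five vertices and removing at most three gives $X$.

The set $Y$ is obtained in the same way from $\nu\le3$. When $j\ge4$, the set $\{q_{j-3},\dots,q_j\}$ does not contain $y$, so (M2) applies to all pairs involved. ∎

The algorithm tries every $y\ne u$ as the first vertex of the second path. It starts with the list $\mathcal L_0=\{((u),(y))\}$ and obtains $\mathcal L_{t+1}$ in two steps.

1. Form all pairs of disjoint paths that arise from a member of $\mathcal L_t$ by appending one vertex to one path.
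2. For each $(p,q,X,Y)\in V^2\times\mathcal F^2$, consider the pairs whose first path lies in $X$ and ends at $p$, and whose second path lies in $Y$ and ends at $q$. Keep one of minimum cost, if any exists.

It accepts if some list contains a witness. There are at most $n$ nonempty lists for each $y$, each of polynomial size. The algorithm thus runs in polynomial time and never accepts wrongly.

To see that it accepts when a witness exists, take $y=q_0$ and follow the sequence of Claim 4. We show by induction that, at each position $(i,j)$, the list $\mathcal L_{i+j}$ contains a pair with the same vertex sets and last vertices as $(P[0,i],Q[0,j])$.

This holds at $(0,0)$. At a later position, the induction hypothesis shows that such a pair is formed in step 1. Let $X,Y$ be separating sets for this position, and let $(P^*,Q^*)$ be the pair kept for $(p_i,q_j,X,Y)$. Then
$$\varphi(P^*,Q^*)\le\varphi(P[0,i],Q[0,j]).\tag{4}$$
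Append $P[i+1,k]$ to $P^*$ and $Q[j+1,l]$ to $Q^*$. By the choice of $X$ and $Y$, the two resulting walks share no vertex. They therefore contain a witness of cost at most
$$\varphi(P^*,Q^*)+\varphi(P,Q)-\varphi(P[0,i],Q[0,j]).$$
Minimality of $(P,Q)$ forces equality in (4), so the vertex sets agree. This completes the induction. At $(k,l)$, the list contains a witness.

Finally, in a KPT instance a weak pair requires $|p_{xy}-p_{yx}|=t_{xy}>0$, which is impossible for a profile of strict rankings. A void pair requires $p_{xy}=p_{yx}$ and $t_{xy}=0$, which is impossible for an odd number of voters. This completes the proof of Theorem 3. ∎

## 6. Related work

The closest work is that of Kawashima and Sukegawa [10], which builds on [2, 20, 21]. Akbari and Escobedo [1] gave a Condorcet-type partition for a parameterized distance with ties. Andrieu et al. [3, 4] use the components of a graph of pairwise costs, essentially our $D$, to find ordered partitions compatible with some optimal ranking. They also find coarser partitions respected by all optimal rankings. We therefore claim no novelty for decomposing an instance along the components of $D$. Our contribution is the criterion inside a component, the converse statements, and the complexity classification.

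In terms of $D$ and $N$, the LOPT is a minimum-cost constraint satisfaction problem over the point algebra, whose parameterized complexity was classified by Osipov, Pilipczuk and Wahlström [15]. Testing such constraints by strongly connected components is classical [6]. In Claim 4, the order-preserving matchings and the rerouting come from [8]. The additional steps handle split pairs and replace the auxiliary graph of [8] by a minimum-cost exchange argument.

Other reduction rules use numerical margins. Examples are the majority rules of Betzler, Bredereck and Niedermeier [7], Milosz and Hamel [14], and Phung and Hamel [16] for strict rankings. They use more information than Theorems 1 and 2, and our optimality statements do not cover them. The flow condition in Corollary 2 is an analogue of the cut condition of Stein, Irmai and Andres [19] for preordering. General methods for the linear ordering problem are surveyed in [13].

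## 7. Concluding remarks

We determined exactly which losing comparisons can be excluded from the pairwise winners alone, both for the LOPT and for the Kemeny rule with ties. Any criterion that excludes further losing comparisons must use additional information about the instance.

Two questions remain. The first is to characterize the attainable winning comparisons of a pair with several winners. The second is to find a practical algorithm for LOPT instances without void pairs, since the polynomial obtained here has high degree.

## Appendix A. Proof of Observation 1

In a KPT instance,
$$r(x\succ y)+r(y\succ x)-2r(x\sim y)=2w(x\sim y)-w(x\succ y)-w(y\succ x)=2t_{xy}\ge0.$$
This proves (1).

For the converse, fix a pair $\{x,y\}$ and list the other candidates as $z_1,\dots,z_{n-2}$. The two voters
$$x\succ y\succ z_1\succ\dots\succ z_{n-2},\qquad z_{n-2}\succ\dots\succ z_1\succ x\succ y$$
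together add $2$ to $w(x\succ y)$, subtract $2$ from $w(y\succ x)$, and change no other weight. If $x\succ y$ is replaced by $x\sim y$ in both votes, they add $2$ to $w(x\sim y)$ and change no other weight.

Put $s=2r(x\succ y)+2r(y\succ x)$, and prescribe $w(\alpha)=s-4r(\alpha)$ for the three comparisons on the pair. The two strict weights are opposite even integers. By (1), the tie weight is a nonnegative even integer. These weights can therefore be produced by $O(\max r)$ of the voter pairs above. Doing this for every pair of candidates gives a KPT instance with regrets $4r$. ∎
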